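\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,hyperref}

\newtheorem{result}{Theorem}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\X}{\mathcal{X}}
\newcommand{\mC}{\mathcal{C}}
\newcommand{\mD}{\mathcal{D}}
\newcommand{\mH}{\mathcal{H}}
\newcommand{\mL}{\mathcal{L}}
\newcommand{\mLc}{\mathcal{L}_{\mathsf{cvx}}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\tp}{\tilde{p}}
\newcommand{\zo}{\{0,1\}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\E}{\mathbf{E}}
\DeclareMathOperator{\Lin}{Lin}
\DeclareMathOperator{\sgn}{sgn}

\title{Tangents at the Best Response,\\
or a Short Proof that Swap Multicalibration\\
Characterizes Swap Omniprediction}
\author{Claude}
\date{Autonomous unpublished manuscript}

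\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the theorem of Gopalan, Kim and Reingold \cite{swap} that swap multicalibration, swap omniprediction for convex losses, and swap agnostic learning for the squared loss are equivalent.

The hard direction derives omniprediction from multicalibration. Earlier proofs modify the competing hypothesis in stages, using its means conditioned on the label and a covariance estimate. We replace these stages with one inequality about real numbers: if the forecast is $v$ and the label is $y$, then the regret of the best response against an action $t$ is at most $y-v$ times an affine function of $t$. Multicalibration bounds the expectation of such a product directly. The proof covers all the losses and hypotheses of the original theorem, and we show that its constant in this direction is optimal.
\end{abstract}

\section{Introduction}

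In agnostic learning, one fixes a loss and seeks a hypothesis that does about as well as the best member of a class $\mC$. Multicalibration \cite{hkrr} sets a goal in which no loss appears: on each level set of the predictor, the residual $y-v$ between label and forecast should have little correlation with any function in $\mC$. Gopalan, Kalai, Reingold, Sharan and Wieder \cite{omni} found that meeting the second goal meets the first for all convex Lipschitz losses at once. They called a predictor with this property an \emph{omnipredictor}.

Gopalan, Kim and Reingold \cite{swap} turned the implication into a characterization. They introduced \emph{swap} variants of these notions, in which the adversary makes a fresh choice on every level set, and proved that the three variants coincide. Nearly all of their proof goes into showing that swap multicalibration implies swap omniprediction. For the squared loss this step is immediate, because the derivative of the loss is a multiple of the residual. For general convex losses they use a longer argument of a different kind. This leads to the question: \emph{does the easy argument for the squared loss already work for every convex loss?}

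\paragraph{One tangent line per label.}
It does, if the derivative is taken at the best response to the forecast. At that action, the slope of any convex loss is a multiple of $y-v$, and the multiplier does not depend on $y$. So all convex losses share one first-order optimality condition, and that condition is multicalibration.

\section{Our Contributions: A First-Order Proof of the Equivalence}
\label{sec:overview}

We recall the three notions from \cite{swap}, explain the idea of the proof, and compare it with earlier arguments.

\paragraph{Preliminaries.}
Labeled examples $(\x,\y)$ come from a distribution $\mD$ on $\X\times\zo$. A predictor is a function $\tp:\X\to[0,1]$, which, as in \cite{swap}, takes finitely many values. We put $\bv=\tp(\x)$ and write $\E_{\mD|v}$ for expectation conditioned on $\tp(\x)=v$, ignoring values of probability zero.

A loss is a function $\ell:\zo\times\R\to\R$ of a label and an action. The squared loss is $\ell_2(y,t)=(y-t)^2$. For $v\in[0,1]$, set $\ell(v,t)=(1-v)\ell(0,t)+v\ell(1,t)$ and $\partial\ell(t)=\ell(1,t)-\ell(0,t)$, so that
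\begin{equation}
\label{eq:affine}
\ell(y,t)=\ell(v,t)+(y-v)\,\partial\ell(t).
\end{equation}
The best response $k_\ell(v)$ is a minimizer of $\ell(v,\cdot)$ over $\R$.

\subsection{Definitions of the Swap Notions}

Let $\mL$ be a class of losses, and let $\mH$ and $\mC$ be classes of functions $\X\to\R$.

\begin{definition}[Swap Agnostic Learning, \cite{swap}]
We call $\tp$ an $(\ell,\mH,\eps)$-swap agnostic learner when
\[
\E_{\bv}\Big[\sup_{h\in\mH}\ \E_{\mD|\bv}\big[\ell(\y,\bv)-\ell(\y,h(\x))\big]\Big]\le\eps .
\]
\end{definition}

\begin{definition}[Swap Omniprediction, \cite{swap}]
We call $\tp$ an $(\mL,\mH,\eps)$-swap omnipredictor when, however a loss $\ell_v\in\mL$ is chosen for each value $v$,
\[
\E_{\bv}\Big[\sup_{h\in\mH}\ \E_{\mD|\bv}\big[\ell_\bv(\y,k_{\ell_\bv}(\bv))-\ell_\bv(\y,h(\x))\big]\Big]\le\eps .
\]
\end{definition}

\begin{definition}[Swap Multicalibration, \cite{swap}]
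We call $\tp$ $(\mC,\eps)$-swap multicalibrated when $\E_\bv[\alpha(\bv)]\le\eps$, where
\[
\alpha(v)=\sup_{c\in\mC}\ \big|\E_{\mD|v}[(\y-v)\,c(\x)]\big| .
\]
\end{definition}

\subsection{Characterizing Swap Learning by Tangents}

\begin{result}[Informal statement of Theorem~\ref{thm:main}, due to \cite{swap}]
Swap multicalibration for $\mC$, swap omniprediction for convex losses, and swap agnostic learning for $\ell_2$ are equivalent, where the last two compete with linear combinations of $\mC$.
\end{result}

To see the idea, suppose that $\ell$ is convex and differentiable in the action, and let $k=k_\ell(v)$. Optimality of $k$ says that $(1-v)\ell'(0,k)+v\ell'(1,k)=0$. Equivalently, $\ell'(y,k)=\lambda(y-v)$ for a single number $\lambda$. A convex function lies above its tangents, so
\[
\ell(y,k)-\ell(y,h(x))\ \le\ \lambda\,(y-v)\,(k-h(x)).
\]
On the level set of $v$, both $\lambda$ and $k$ are constants. The right side therefore has small expectation, by the definition of multicalibration. The full proof adds only two things: subgradients in place of derivatives, and a clipping step that bounds the coefficients $\lambda$ and $\lambda k$.

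\subsection{Discussion and Related Work}

\paragraph{Earlier proofs.}
The closest work is the proof in \cite{swap}, which adapts that of \cite{omni}. Garg, Jung, Reingold and Roth \cite{garg} give an online version, which is in turn used in \cite{lss}. On each level set, the argument replaces $h(\x)$ by its two means conditioned on the label, then by its overall mean, and finally by $k_\ell(v)$. The first replacement uses Jensen's inequality. The second converts multicalibration into a covariance bound, and that into a bound on the conditional means. The third moves between the forecast and the true mean of the label. In \cite{swap} this takes five auxiliary statements (Lemma~4.2, Claims~4.4 and~4.5, Lemmas~4.6 and~4.7) and a corollary from \cite{omni}.

Of all this, we keep only the triangle inequality for linear combinations. Our single lemma mentions no distribution and no hypothesis class, and the probabilistic part of the implication is one line. The other two implications were already short, and we follow \cite{swap} for them. The step from squared loss back to multicalibration is the update of \cite{hkrr}, and was also found by Globus-Harris et al.\ \cite{ghkrs}.

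\paragraph{Loss outcome indistinguishability.}
The framework of \cite{lossoi} gives another short route to omniprediction. It uses \eqref{eq:affine} to bound the regret by $(y-v)(\partial\ell(k)-\partial\ell(h(x)))$; pointwise forms of this bound appear in \cite{oko,llr}. That route does not prove Theorem~\ref{thm:main}. In general $\partial\ell\circ h$ is nonlinear in $h$, and \cite{lossoi} show that multicalibration for $\mC$ need not control it, even for the $\ell_4$ loss. We borrow their bound for a different purpose, namely to justify the clipping, and we never take its expectation.

\paragraph{First-order conditions.}
The relation $\ell'(y,k)=\lambda(y-v)$ is classical in the theory of proper scoring rules \cite{sam,rw}. For generalized linear models, where $\partial\ell$ is linear, \cite{lossoi} relate loss minimization to multiaccuracy in both directions. Bateni et al.\ \cite{bateni} use first-order optimality and residual correlations to obtain omniprediction without constructing a multicalibrated predictor. Our contribution is Lemma~\ref{lem:key} and its use to prove the equivalence, which to our knowledge have not appeared before.

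\subsection*{Organization of Manuscript}
Section~\ref{sec:main} contains the entire proof. Section~\ref{sec:tight}, which the proof does not need, shows that the constant is optimal.

\section{The Three Swap Notions are Equivalent}
\label{sec:main}

We work under the assumptions of \cite{swap}.

\paragraph{Nice loss functions.}
A loss is convex if $\ell(0,\cdot)$ and $\ell(1,\cdot)$ are convex on $\R$.

\begin{definition}[\cite{swap}]
\label{def:nice}
A loss $\ell$ is $B$-nice if there is a closed interval $I_\ell$, with nearest-point map $\Pi_\ell:\R\to I_\ell$, such that
\begin{enumerate}
\item $\ell(y,\Pi_\ell(t))\le\ell(y,t)$ for all $y\in\zo$ and $t\in\R$;
\item $\ell(0,\cdot)$ and $\ell(1,\cdot)$ are $1$-Lipschitz on $I_\ell$;
\item $|\partial\ell|\le B$ on $I_\ell$.
\end{enumerate}
We write $\mLc(B)$ for the class of convex $B$-nice losses.
\end{definition}

As in \cite{swap}, the best response is taken in $I_\ell$, which the first condition permits. Ties may otherwise be broken in any way.

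\paragraph{Concept classes.}
The class $\mC$ consists of functions $\X\to[-1,1]$ and includes the constant $1$.\footnote{In \cite{swap} the class also includes $0$ and is closed under negation. We do not need this.}
The class $\Lin(\mC,W)$ consists of the sums $\sum_{c\in\mC}w_c\,c$ with $\sum_c|w_c|\le W$. Its members take values in $[-W,W]$.

\subsection{Statement of Equivalence}

\begin{theorem}[{\cite[Theorem 4.3]{swap}}]
\label{thm:main}
For a predictor $\tp$, consider the following properties.
\begin{enumerate}
\item $\tp$ is $(\mC,\alpha_1)$-swap multicalibrated.
\item For all $W\ge1$ and $B\ge0$, $\tp$ is an $(\mLc(B),\Lin(\mC,W),(4W+2B)\alpha_2)$-swap omnipredictor.
\item $\tp$ is an $(\ell_2,\Lin(\mC,2),\alpha_3)$-swap agnostic learner.
\end{enumerate}
Then (1) implies (2) with $\alpha_2=\alpha_1$, (2) implies (3) with $\alpha_3=18\alpha_2$, and (3) implies (1) with $\alpha_1=\sqrt{\alpha_3}$.
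\end{theorem}

The original statement writes the error in (2) as $O((W+B)\alpha_2)$, and has the same quadratic loss around the cycle.

\subsubsection{A Pointwise Inequality}

\begin{lemma}
\label{lem:key}
For every $\ell\in\mLc(B)$, $v\in[0,1]$ and $W\ge0$, there are numbers $a,b$ with $|a|\le2(W+B)$ and $|b|\le2$ such that
\[
\ell(y,k_\ell(v))-\ell(y,t)\ \le\ (y-v)(a+bt)
\qquad\text{for all } y\in\zo \text{ and } |t|\le W .
\]
\end{lemma}

\begin{proof}
Let $k=k_\ell(v)$. Call a number $z$ \emph{valid at $t$} if $\ell(y,k)-\ell(y,t)\le(y-v)z$ for both labels $y$. Any number between two valid numbers is valid.

\emph{The tangent.}
Since $k$ minimizes $\ell(v,\cdot)$, there are subgradients $g_y$ of $\ell(y,\cdot)$ at $k$ with $(1-v)g_0+vg_1=0$.\footnote{The left and right derivatives of $\ell(v,\cdot)$ at $k$ are $\le0$ and $\ge0$ respectively, so some convex combination of them is $0$. Let $g_y$ be the same combination of the left and right derivatives of $\ell(y,\cdot)$ at $k$.}
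That is, $g_y=\lambda(y-v)$ with $\lambda=g_1-g_0$. As $\ell(y,k)-\ell(y,t)\le g_y(k-t)$, the number $\lambda(k-t)$ is valid at every $t$.

\emph{Clipping.}
Let $s=\Pi_\ell(t)$. The number $d(t)=\partial\ell(k)-\partial\ell(s)$ is also valid at $t$, because by \eqref{eq:affine},
\[
\ell(y,k)-\ell(y,t)\ \le\ \ell(y,k)-\ell(y,s)\ =\ \underbrace{\ell(v,k)-\ell(v,s)}_{\le\,0}\ +\ (y-v)\,d(t).
\]
Since $k,s\in I_\ell$, niceness gives $|d(t)|\le2|k-s|\le2|k-t|$ and $|d(t)|\le2B$.

If $|\lambda|>2$, then $2\sgn(\lambda)(k-t)$ lies between $d(t)$ and $\lambda(k-t)$, so it is valid. We may therefore assume $|\lambda|\le2$. If now $|\lambda k|\le2(W+B)$, take $a=\lambda k$ and $b=-\lambda$. Otherwise, for all $|t|\le W$, the number $\lambda(k-t)$ has the sign of $\lambda k$ and magnitude above $2B$. Then the constant $a=2B\sgn(\lambda k)$ lies between $d(t)$ and $\lambda(k-t)$, and we take $b=0$.
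\end{proof}

\subsubsection{Proof of Equivalence}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
$(1)\Rightarrow(2)$.
Fix a value $v$, a loss $\ell\in\mLc(B)$ and $h\in\Lin(\mC,W)$. With $a,b$ from Lemma~\ref{lem:key}, the function $a+bh$ lies in $\Lin(\mC,4W+2B)$. By the lemma and the triangle inequality,
\[
\E_{\mD|v}\big[\ell(\y,k_\ell(v))-\ell(\y,h(\x))\big]
\ \le\ \E_{\mD|v}\big[(\y-v)(a+bh(\x))\big]
\ \le\ (4W+2B)\,\alpha(v).
\]
Set $\ell=\ell_v$, take the supremum over $h$, and average over $v$.

$(2)\Rightarrow(3)$.
The loss $\ell_2/2$ is convex and $\frac12$-nice with interval $[0,1]$, and its best response to $v$ is $v$. Using it on every level set, with $W=2$, gives error $9\alpha_2$. The error for $\ell_2$ is twice this.

$(3)\Rightarrow(1)$.
Fix $v$ and $c\in\mC$, and let $\eta=\E_{\mD|v}[(\y-v)c(\x)]\in[-1,1]$. Then $h=v+\eta c$ lies in $\Lin(\mC,2)$, and
\[
\E_{\mD|v}\big[(\y-v)^2-(\y-h(\x))^2\big]\ =\ 2\eta^2-\eta^2\E_{\mD|v}[c(\x)^2]\ \ge\ \eta^2 .
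\]
Taking the supremum over $c$ and averaging over $v$ gives $\alpha_3\ge\E_\bv[\alpha(\bv)^2]\ge(\E_\bv[\alpha(\bv)])^2$.
\end{proof}

\section{Optimality of the Constant}
\label{sec:tight}

An example on two points shows that the factor $4W+2B$ in $(1)\Rightarrow(2)$ cannot be lowered.

\begin{lemma}
\label{lem:tight}
Let $W\ge1$, $B>0$ and $K<4W+2B$. For some $\mD$, $\mC$ and $\eps>0$, there is a $(\mC,\eps)$-swap multicalibrated predictor that is not an $(\mLc(B),\Lin(\mC,W),K\eps)$-swap omnipredictor.
\end{lemma}

\begin{proof}
Take $\gamma>0$ so small that $\delta=8\gamma/(1+2\gamma)$ is at most $\min(1,B/W)$. Let $\X=\zo$, and let $\x=\y$ equal $1$ with probability $\frac12-\gamma$. Let $\mC=\{0,\pm1,\pm c\}$, where $c(1)=1$ and $c(0)=1-\delta$. Then
\[
\E[\y-\tfrac12]=-\gamma,
\qquad
\E[(\y-\tfrac12)c(\x)]=-\gamma+\tfrac{\delta}{2}(\tfrac12+\gamma)=\gamma .
\]
So the constant predictor $\tp=\frac12+\gamma^2$ is $(\mC,\eps)$-swap multicalibrated with $\eps=\gamma+\gamma^2$.

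Put $r=W(1-\delta)$ and $\ell(y,t)=|t-r-By|$. This loss is convex and $B$-nice with $I_\ell=[r,r+B]$. Since $\tp>\frac12$, the best response is $r+B$, and its expected loss is $(\frac12+\gamma)B$. The hypothesis $Wc$ has expected loss $(\frac12-\gamma)(B-W\delta)$. The difference is
\[
\Big(2B+4W\,\frac{1-2\gamma}{1+2\gamma}\Big)\gamma ,
\]
which exceeds $K\eps$ once $\gamma$ is small enough.
\end{proof}

\paragraph{Comparing constants.}
Lemma~4.7 of \cite{swap} states the factor $2(W+B+1)$, which by Lemma~\ref{lem:tight} is too small when $W>1$. The cause is that the covariance estimate in their Claim~4.5 omits a factor $|\E_{\mD|v}[h(\x)]|\le W$. Replacing $W+1$ by $2W$ there repairs their argument, which then also yields $4W+2B$. Their theorem is stated with $O(W+B)$ and is unaffected.

\end{document}
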